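# Exact Learning Rates for Gaussian SVMs on Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Probability distributions are commonly classified by embedding them into a Hilbert space and training a support vector machine (SVM) with a Gaussian kernel and the hinge loss. In Euclidean space, such SVMs attain the minimax exponent under a margin condition, and the ambient dimension does not affect this exponent. We ask whether this remains true when the ambient dimension is infinite. We first bound the approximation error of the Gaussian kernel for every distribution on a Hilbert space, with absolute constants and without a reference measure. For kernel mean embeddings with a smooth base kernel, this gives the minimax rate up to an arbitrarily small loss in the exponent. In general, however, the answer is no. On sets of box dimension $d$ and under margin-noise exponent $\beta$, the hinge risk of the clipped SVM has the exact worst-case exponent $(2+d/\beta+d^2/(2d+4))^{-1}$, even with oracle tuning. The minimax exponent is $(2+d/\beta)^{-1}$. This loss is specific to the hinge risk: the sign of a strongly regularized SVM is a nearly minimax classifier on every compact set. The SVM results hold under two-stage sampling.

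## 1 Introduction

In distributional classification, each input is a probability distribution that is observed through a sample. A standard method maps the samples into a Hilbert space and trains an SVM with a Gaussian kernel on the resulting points (Muandet et al. 2012). The embedding space is usually infinite-dimensional, even if the distributions come from a family with few parameters.

In Euclidean space, learning rates for Gaussian SVMs follow from a margin condition, which limits how much signal lies near the decision boundary. The key step convolves the Bayes classifier with a Gaussian density. The result lies in the reproducing kernel Hilbert space (RKHS), is bounded by one, and is almost exactly $\pm1$ away from the boundary. Such flatness is needed because, under label noise, the hinge loss penalizes both overshooting and undershooting. It comes from the translation invariance of Lebesgue measure, which has no analogue in infinite dimensions.

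Fiedler (2026) recently studied Gaussian SVMs for distributional classification and proposed to replace Lebesgue measure by a Gaussian measure. His work suggests a basic question. The Euclidean exponents involve only the intrinsic dimension of the inputs, so *is the ambient dimension irrelevant, even when it is infinite?* We answer this question, assuming nothing about the law of the inputs beyond the size of its support.

**Related Work.** The Euclidean approximation bound is due to Steinwart and Scovel (2007); see also Steinwart and Christmann (2008, Section 8.2). For inputs of box dimension $d$ and margin-noise exponent $\beta$, Hamm and Steinwart (2021) obtain the exponent $(2+d/\beta)^{-1}$ when no Tsybakov condition is imposed. Their constants and logarithmic factors depend on the ambient dimension. Lei, Shi, and Yuan (2026) treat Gaussian kernels on manifolds. Meister (2016) studies minimax rates in metric spaces in terms of entropy, under smoothness assumptions.

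The theory of two-stage sampling mostly concerns regression (Szabó et al. 2016; Bachoc et al. 2023). Fiedler et al. (2024) and Fiedler (2026) give oracle inequalities for SVMs. The latter paper also introduces a white noise feature space, which we use, and derives rates under a new geometric noise assumption. As stated, that assumption holds only if the labels are pure noise (Remark 2). Smoothing against a Gaussian measure is delicate in any case, since such measures can violate the Lebesgue density theorem (Preiss 1981).

Our approximating function has the form of a kernel subspace classifier (Tsuda 1999). Similar projections are used for support estimation by De Vito, Rosasco, and Toigo (2014). Our bound on its norm is closely related to the variant of Schur's product theorem by Vybíral (2020). That result implies that the square of a normalized kernel can interpolate the constant $1$ at $n$ points with squared norm at most $n$.

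**Contributions.** We bound the approximation error for every distribution on a Hilbert space (Theorem 4) and combine the bound with an oracle inequality (Theorem 6). This shows that the SVM is nearly minimax for smooth kernel mean embeddings (Theorem 9). Our main result determines the exact hinge risk exponent on $d$-dimensional sets (Theorem 10). For every $d>0$ it is strictly smaller than the Euclidean exponent, and no method of parameter selection closes the gap. Finally, a dimension-free inequality for Gaussian averages (Lemma 11) shows that the gap disappears for the classification risk (Theorem 12). To our knowledge, Theorems 4, 9, 10 and 12 are new. The longer proofs are in the supplementary material.

## 2 Preliminaries

**General background.** Throughout, $\mathcal H$ is a separable real Hilbert space and $X\subseteq\mathcal H$ is nonempty and compact. We write $\mathcal N(r)$ for the least number of closed balls of radius $r$ with centers in $X$ that cover $X$. We write $w(r)$ for the least dimension of a subspace that is within distance $r$ of every point of $X$.

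Let $\mu$ be a nondegenerate centered Gaussian measure on $\mathcal H$. Its white noise map $h\mapsto W_h\in L^2(\mu)$ is linear, and $W_h$ is centered normal with variance $\|h\|^2$. Let $\mathcal F$ be $L^2(\mu;\mathbb C)$, regarded as a real Hilbert space. The measure $\mu$ only serves to represent the kernel, and no result depends on its choice.

**Statistical learning theory.** Let $P$ be a distribution on $\mathcal H\times\{-1,1\}$ with marginal $P_X$, and fix a version $\eta(x)$ of $P(y=1\mid x)$. Put $X_1=\{\eta>1/2\}$ and $X_{-1}=\{\eta<1/2\}$. For $x\in X_y$, let $f^*(x)=y$ and $\Delta(x)=\operatorname{dist}(x,X_{-y})$. The measure
$$d\nu=|2\eta-1|\,dP_X$$
is concentrated on $X_1\cup X_{-1}$.

Let $\mathcal R(f)=\mathbb E(1-yf(x))_+$ be the hinge risk, and let $\bar f$ be $f$ clipped to $[-1,1]$. The excess hinge risk $\mathcal E_h$ and the excess classification risk $\mathcal E_c$ satisfy
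$$\mathcal E_h(\bar f)=\int(1-f^*\bar f)\,d\nu\ \ge\ \nu(\operatorname{sgn}f\ne f^*)=\mathcal E_c(f).\tag{1}$$

**Kernels and SVMs.** Let $H_\gamma$ be the RKHS of $k_\gamma(x,x')=\exp(-\|x-x'\|^2/\gamma^2)$ on $\mathcal H$. The map
$$x\mapsto\exp(\mathrm i\sqrt2\,W_x/\gamma)\in\mathcal F\tag{2}$$
is a feature map of $k_\gamma$ (Fiedler 2026, Theorem 15). For any feature map $\Phi$ of $k_\gamma$, the function $\langle g,\Phi(\cdot)\rangle$ lies in $H_\gamma$ and has norm at most $\|g\|$.

Given data $(x_n,y_n)_{n\le N}$, the SVM $f_{\gamma,\lambda}$ minimizes
$$\frac1N\sum_{n=1}^N(1-y_nf(x_n))_++\lambda\|f\|^2$$
over $H_\gamma$. Comparison with $f=0$ gives $\|f_{\gamma,\lambda}\|^2\le1/\lambda$. The optimality conditions state that
$$f_{\gamma,\lambda}=\frac1{2\lambda N}\sum_{n=1}^Na_ny_nk_\gamma(\cdot,x_n),\qquad a_n\in[0,1],\tag{3}$$
with $a_n=1$ if $y_nf_{\gamma,\lambda}(x_n)<1$ and $a_n=0$ if $y_nf_{\gamma,\lambda}(x_n)>1$. We measure the approximation error relative to the Bayes risk:
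$$A_\gamma(\lambda)=\inf_{f\in H_\gamma}\ \mathcal E_h(f)+\lambda\|f\|^2 .$$

## 3 Setup

**Two-stage sampling.** Let $\kappa$ be a measurable kernel on a space $\mathcal S$, with $\kappa(s,s)\le1$ and RKHS $\mathcal H$. The kernel mean embedding of a distribution $Q$ is $\Pi Q=\int\kappa(\cdot,s)\,dQ(s)$. Pairs $(Q_n,y_n)$ are drawn independently from a meta-distribution, and $P$ denotes the law of $(x_n,y_n)=(\Pi Q_n,y_n)$.

The learner sees $y_n$ and $M$ independent draws from $Q_n$. The embedding $\hat x_n$ of their empirical measure satisfies
$$\mathbb E\|\hat x_n-x_n\|\le M^{-1/2}.$$
From now on, $f_{\gamma,\lambda}$ is the SVM trained on $(\hat x_n,y_n)_{n\le N}$, and risks refer to $P$. We write $M=\infty$ for exact inputs, in which case $\mathcal H$ can be any separable Hilbert space.

**The margin condition.** We use the margin-noise exponent of Steinwart and Christmann (2008, Section 8.2), which needs no change in a Hilbert space.

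**Assumption 1.** There are $\beta>0$ and $C_\Delta\ge1$ such that $\nu(\Delta<t)\le C_\Delta t^\beta$ for all $t>0$.

For fixed $C_\Delta$, let $\mathcal P(X,\beta)$ be the set of all $P$ that satisfy Assumption 1 and $P_X(X)=1$.

**Remark 2.** Assumption 16 of Fiedler (2026) requires, among other things, that
$$\int\Big(1-2\int_{B_{\Delta(x)}(x)}e^{-\|x-z\|^2/t}\,d\mu(z)\Big)d\nu(x)\le Ct^{a}$$
for some $a>0$ and all small $t$. Since $\mu$ has no atoms, the left side tends to $\nu(\mathcal H)$ as $t\to0$. The condition therefore forces $\eta=1/2$ almost surely.

**The minimax rate.** For real $N\ge1$, define
$$\varepsilon_N=\inf\{\varepsilon>0:\ \mathcal N(\varepsilon^{1/\beta})\le N\varepsilon^2\}.$$
Then $\varepsilon_N\ge N^{-1/2}$ and $\varepsilon_N\to0$. Standard arguments identify $\varepsilon_N$ as the minimax rate for both risks.

**Proposition 3.** *If $\varepsilon_N\le1/2$, then every learning method has*
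$$\sup_{P\in\mathcal P(X,\beta)}\mathbb E\,\mathcal E_c\ge\varepsilon_N/100,$$
*even with exact inputs. Conversely, with exact inputs, a histogram rule has $\mathbb E\,\mathcal E_h\le C\varepsilon_N$ on $\mathcal P(X,\beta)$, where $C$ depends only on $\beta$ and $C_\Delta$.*

## 4 Approximation Error and an Oracle Inequality

### 4.1 A Quadratic Feature Space

Put $\Psi(x)=\exp(\mathrm iW_x/\gamma)\in\mathcal F$. By (2), $\|\Psi(x)\|=1$ and
$$k_\gamma(x,x')=\langle\Psi(x),\Psi(x')\rangle^2 .$$
Hence $x\mapsto\Psi(x)\otimes\Psi(x)$ is a feature map of $k_\gamma$ with values in the Hilbert–Schmidt operators on $\mathcal F$. For such an operator $B$, the function $f_B(x)=\langle\Psi(x),B\Psi(x)\rangle$ satisfies
$$\|f_B\|_{H_\gamma}\le\|B\|_{\rm HS},\qquad\|f_B\|_\infty\le\|B\|_{\rm op}.\tag{4}$$
The second inequality prevents overshooting. It does the job that Lebesgue measure does in the Euclidean proof.

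**Theorem 4.** *For every distribution $P$ on $\mathcal H\times\{-1,1\}$, all $\gamma,\lambda,t>0$, and every finite-dimensional subspace $V\subseteq\mathcal F$,*
$$A_\gamma(\lambda)\le2\nu(\Delta<t)+\frac{e^{-t^2/\gamma^2}}{2\lambda}+2\lambda\dim V+\int\operatorname{dist}(\Psi(x),V)^2\,d\nu(x).$$

*Proof.* For $y=\pm1$, let $G_y=\{x\in X_y:\Delta(x)\ge t\}$ and
$$T_y=\int_{G_y}\Psi(x)\otimes\Psi(x)\,d\nu(x).$$
This operator is positive and of trace class. Let $E_y$ be its spectral projection for the interval $(\lambda,\infty)$, and define
$$f(x)=\|E_1\Psi(x)\|^2-\|E_{-1}\Psi(x)\|^2\in[-1,1].$$
Since $\operatorname{tr}(E_1E_{-1})\ge0$, (4) gives $\|f\|^2\le\operatorname{rank}E_1+\operatorname{rank}E_{-1}$. By (1),
$$\mathcal E_h(f)+\lambda\|f\|^2\le2\nu(\Delta<t)+\sum_{y=\pm1}\Big[\operatorname{tr}(T_yE_{-y})+\operatorname{tr}(T_y(I-E_y))+\lambda\operatorname{rank}E_y\Big].$$

We have $E_{-y}\le T_{-y}/\lambda$, and the sets $G_1$ and $G_{-1}$ are at distance at least $t$. Thus
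$$\operatorname{tr}(T_yE_{-y})\le\frac1\lambda\int_{G_1}\int_{G_{-1}}k_\gamma\,d\nu\,d\nu\le\frac{e^{-t^2/\gamma^2}}{4\lambda}.$$

Let $(e_i)$ be an orthonormal eigenbasis of $T_y$ with eigenvalues $\sigma_i$. Let $P_V$ be the projection onto $V$, and put $v_i=\|P_Ve_i\|^2\in[0,1]$. The other two terms in the bracket add up to
$$\sum_i\min\{\sigma_i,\lambda\}\le\sum_i\big(\lambda v_i+\sigma_i(1-v_i)\big)=\lambda\dim V+\int_{G_y}\operatorname{dist}(\Psi(x),V)^2\,d\nu(x).$$
Summing over $y$ completes the proof. ∎

Now take $t=\gamma\sqrt{2\ln(1/\lambda)}$, and let $V$ be spanned by the vectors $\Psi(c)$ for the centers $c$ of a minimal $r$-cover of $X$. On $X$ we have $\operatorname{dist}(\Psi(x),V)^2\le1-e^{-r^2/\gamma^2}$, which gives the following bound.

**Corollary 5.** *For $P\in\mathcal P(X,\beta)$, $\lambda\in(0,1)$ and $\gamma,r>0$,*
$$A_\gamma(\lambda)\le2C_\Delta\gamma^\beta\big(2\ln(1/\lambda)\big)^{\beta/2}+3\lambda\mathcal N(r)+r^2/\gamma^2 .$$

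The Euclidean bounds count balls of radius $\gamma$. Here, accuracy $\varepsilon$ requires the smaller radius $\gamma\sqrt\varepsilon$. Theorem 10 shows that this difference has a real statistical cost.

### 4.2 Oracle Inequality

**Theorem 6.** *Let $\gamma,\lambda>0$, let $U\subseteq H_\gamma$ be a finite-dimensional subspace, and put $\tau=\int\operatorname{dist}(k_\gamma(\cdot,x),U)^2\,dP_X(x)$. Then*
$$\mathbb E\,\mathcal E_h(\bar f_{\gamma,\lambda})\le A_\gamma(\lambda)+\frac{\tau}{\lambda N}+\sqrt{\frac{2\dim U\,\ln(1+2N/\sqrt\lambda)}{N}}+\frac2N+\frac{\sqrt8}{\gamma\sqrt{\lambda M}} .$$

The proof uses standard tools, namely a net on $U$ and Rademacher contraction on $U^\perp$. The second sampling stage is handled by Lipschitz continuity, as in Fiedler (2026). The choice $U=\{0\}$ gives a bound of the same form as his. A nontrivial $U$ is needed to obtain the exact exponent below.

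## 5 Learning Rates for the Hinge Loss

### 5.1 Smooth Embeddings

We first consider sets that lie very close to subspaces of moderate dimension.

**Assumption 7.** For every $a>0$, we have $w(r)=O(r^{-a})$ as $r\to0$.

**Example 8.** Every compact subset of a Euclidean space satisfies Assumption 7. So does the set $X$ of *all* kernel mean embeddings on $\mathcal S=[0,1]^q$, if $\kappa$ is the restriction of a $C^\infty$ kernel on $\mathbb R^q$.

Indeed, the map $s\mapsto\kappa(\cdot,s)$ is then smooth. For each $j$, its Taylor coefficients on a grid of mesh $h$ span a space of dimension $O(h^{-q})$ that approximates it to order $O(h^j)$. By Jensen's inequality, the same space approximates every $\Pi Q$, so $w(r)=O(r^{-q/j})$.

If $\Pi$ is injective, this set $X$ contains simplices of every dimension. Then $\varepsilon_N$ decays more slowly than any power of $N$. By Proposition 3, Assumption 1 alone cannot give polynomial rates in this setting.

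**Theorem 9.** *Let $X$ satisfy Assumption 7, let $u\in(0,1)$, and let $M\ge N^{2+1/\beta}$. There are $\gamma_N,\lambda_N>0$ such that, for all large $N$,*
$$\sup_{P\in\mathcal P(X,\beta)}\mathbb E\,\mathcal E_h(\bar f_{\gamma_N,\lambda_N})\le\varepsilon_N^{\,1-u}.$$

The proof builds $V$ from Taylor expansions of the white noise feature map. It needs no regularity of the covering numbers and no density for $P_X$.

### 5.2 Sets of Finite Dimension

For $d>0$ and $C_X\ge1$, let $\mathcal P_{d,\beta}$ be the union of the classes $\mathcal P(X,\beta)$ over all $X$ with
$$\mathcal N(r)\le C_Xr^{-d}\qquad\text{for }0<r\le1.$$
For these sets, $\varepsilon_N=O(N^{-1/(2+d/\beta)})$. By Theorem 9, the SVM attains this exponent whenever $X$ lies in a finite-dimensional subspace. Without that restriction, the exponent is
$$\alpha=\Big(2+\frac d\beta+\frac{d^2}{2d+4}\Big)^{-1}.$$

**Theorem 10.** *Let $d,\beta>0$.*

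*(i) There are $\gamma_N,\lambda_N>0$ and a constant $C=C(d,\beta,C_X,C_\Delta)$ such that, for $N\ge2$ and $M\ge N^{2+1/\beta}$,*
$$\sup_{P\in\mathcal P_{d,\beta}}\mathbb E\,\mathcal E_h(\bar f_{\gamma_N,\lambda_N})\le C(\ln N)^{\max\{1,\beta\}/2}N^{-\alpha}.$$

*(ii) Let $\mathcal H=\ell^2$, let the inputs be exact, and let $C_X$ exceed a constant depending only on $d$. For every $u>0$ there are $P_N\in\mathcal P_{d,\beta}$ such that, with probability tending to one under $P_N^{\otimes N}$,*
$$\inf_{\gamma,\lambda>0}\ \mathcal E_h(\bar f_{\gamma,\lambda})\ge N^{-\alpha-u}.$$

The infimum in (ii) is taken after the data are drawn, so the bound covers cross-validation and oracle tuning. It also applies to two-stage sampling with any $M$. After a translation, each $P_N$ is supported in the unit ball of $\ell^2$. Take this ball as $\mathcal S$, with the linear base kernel and Dirac measures as inputs. Then $\hat x_n=x_n$.

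The distribution $P_N$ combines three obstructions. A short segment with alternating labels rules out large bandwidths. A simplex with weak signal rules out small regularization parameters. The remaining parameters are ruled out by *crosses*, which are sets of the form $\{z\}\cup\{z\pm\rho e_i:i\le n\}$. Being constant on a cross costs squared norm of order $n$, even if $\rho$ is much smaller than $\gamma$. A fixed ambient dimension bounds $n$, whereas the covering condition allows $n\approx\rho^{-d}$.

## 6 Learning Rates for the Classification Loss

By (1), the upper bounds above also hold for the classification risk. The lower bound does not transfer, because a cross forces errors only in the size of the decision function. We now show that the sign of the SVM can be nearly optimal on every compact set.

**Lemma 11.** *Let $\nu$ be a finite measure and $\pi$ a probability measure on $\mathcal H$, both with bounded support. For all $\gamma,b>0$,*
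$$\nu\Big\{x:\int k_\gamma(x,x')\,d\nu(x')\le b\int k_\gamma(x,z)^2\,d\pi(z)\Big\}\le b.$$

In our application, the left integral is the signal of a kernel vote and the right integral controls its variance. The lemma replaces the Euclidean argument based on bounded overlap of balls.

**Theorem 12.** *For $u\in(0,1)$ there is a constant $C=C(u,\beta,C_\Delta)$ with the following property. For every compact $X\subseteq\mathcal H$ and every $N\ge2$, there is $\gamma>0$ such that, for $M\ge N^{2+1/\beta}$,*
$$\sup_{P\in\mathcal P(X,\beta)}\mathbb E\,\mathcal E_c(f_{\gamma,1})\le C\,\varepsilon_{N^{1-u}} .$$

Up to a constant, the SVM with $N$ observations therefore does as well as the best method with $N^{1-u}$ observations. On $\mathcal P_{d,\beta}$ this recovers every exponent below $(2+d/\beta)^{-1}$. If $\ln\mathcal N(r)\asymp r^{-p}$, it gives the minimax rate $(\ln N)^{-\beta/p}$ up to a constant. The proof uses the familiar fact that a strongly regularized SVM is a kernel vote.

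## 7 Conclusion

Margin conditions control the approximation error of Gaussian SVMs in any Hilbert space, and for smooth embeddings they give essentially minimax rates. Infinite ambient dimension nevertheless has a cost. On $d$-dimensional sets, it adds exactly $d^2/(2d+4)$ to the exponent of the sample complexity for the hinge risk. The classification risk does not pay this cost. Consequently, the usual method of bounding the classification risk by the hinge risk of the clipped SVM cannot give the optimal rate in this setting.

As in Fiedler (2026), our SVMs have no offset. We have not optimized the second-stage sample size $M$, and our parameter choices use knowledge of $\beta$ and of the size of $X$. The exact exponent under an additional Tsybakov condition is left open.

# Supplementary Material

## A Proof of Proposition 3 (The Minimax Rate)

**Lower bound.** Let $\varepsilon<\varepsilon_N$ and $r=\varepsilon^{1/\beta}$. A maximal subset of $X$ with pairwise distances greater than $r$ is an $r$-cover, so it has $m>N\varepsilon^2$ points. Let $P_X$ be uniform on these points. For $\sigma\in\{\pm1\}^m$, put $2\eta-1=\sigma_i\varepsilon$ at the $i$th point and $\eta=1/2$ elsewhere. Then
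$$\nu(\Delta<t)\le\varepsilon\mathbf 1\{t>r\}\le t^\beta .$$

Changing one sign changes the law of the sample by a Kullback–Leibler divergence of
$$\frac Nm\,\varepsilon\ln\frac{1+\varepsilon}{1-\varepsilon}\le\frac{3N\varepsilon^2}{m}\le3 .$$
For two laws with divergence at most $K$, the error probabilities of any test sum to at least $e^{-K}/2$ (Tsybakov 2009, Lemma 2.6). On average over $\sigma$, each point is therefore misclassified with probability at least $e^{-3}/4>1/100$. Hence the average of $\mathbb E\,\mathcal E_c$ is at least $\varepsilon/100$. Now let $\varepsilon\uparrow\varepsilon_N$.

If the points are embeddings, fix one distribution for each of them. Second-stage samples can then be simulated from exact inputs, so the bound also holds for two-stage sampling.

**Upper bound.** Let $\varepsilon=2\varepsilon_N$ and $r=\varepsilon^{1/\beta}$. Partition $X$ into at most $N\varepsilon^2$ measurable cells of diameter at most $2r$, and take the majority label in each cell. Cells that meet both classes have total $\nu$-measure at most $C_\Delta(3r)^\beta$.

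In any other cell $G$, a wrong vote requires $N^{-1}\sum_ny_n\mathbf 1_G(x_n)$ to deviate from its mean by at least $\nu(G)$. By Markov's inequality, this cell contributes at most $\sqrt{P_X(G)/N}$ to $\mathbb E\,\mathcal E_c$. By Cauchy–Schwarz, these contributions sum to at most $\varepsilon$. Finally, $\mathcal E_h=2\mathcal E_c$ for functions with values $\pm1$. ∎

## B Proof of Theorem 6 (Oracle Inequality)

Write $f=f_{\gamma,\lambda}$, and let $f_0$ attain $A_\gamma(\lambda)$. Both functions have norm at most $\lambda^{-1/2}$. Since
$$\|k_\gamma(\cdot,x)-k_\gamma(\cdot,x')\|\le\sqrt2\,\|x-x'\|/\gamma,$$
both are Lipschitz with constant $\sqrt2/(\gamma\sqrt\lambda)$.

Let $\mathcal R_N$ be the empirical hinge risk for the exact inputs. Optimality of $f$ for the estimated inputs gives
$$\mathcal R_N(\bar f)+\lambda\|f\|^2\le\mathcal R_N(f_0)+\lambda\|f_0\|^2+\frac{\sqrt8}{\gamma\sqrt\lambda}\cdot\frac1N\sum_n\|\hat x_n-x_n\| .$$
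With $Z(g)=\mathcal R(\bar g)-\mathcal R_N(\bar g)$, it follows that
$$\mathbb E\,\mathcal E_h(\bar f)\le A_\gamma(\lambda)+\frac{\sqrt8}{\gamma\sqrt{\lambda M}}+\mathbb E\big[Z(f)-\lambda\|f\|^2\big].\tag{5}$$

Choose a $1/N$-net $\Gamma$ of the ball of radius $\lambda^{-1/2}$ in $U$, with $|\Gamma|\le(1+2N/\sqrt\lambda)^{\dim U}$. Decomposing $f$ along $U\oplus U^\perp$ yields
$$Z(f)-\lambda\|f\|^2\le\frac2N+\max_{v\in\Gamma}Z_v,\qquad Z_v=\sup_{g\in U^\perp}\big[Z(v+g)-\lambda\|g\|^2\big].$$

Let $\sigma_n$ be independent random signs. We use contraction in the following form (Meir and Zhang 2003, Lemma 5). For $1$-Lipschitz functions $\phi_n$ and any function $c$,
$$\mathbb E\sup_g\Big[c(g)+\sum_n\sigma_n\phi_n(g(x_n))\Big]\le\mathbb E\sup_g\Big[c(g)+\sum_n\sigma_ng(x_n)\Big].$$
Put $\xi=N^{-1}\sum_n\sigma_nP_{U^\perp}k_\gamma(\cdot,x_n)$. Symmetrization and contraction give
$$\mathbb EZ_v\le2\,\mathbb E\sup_{g\in U^\perp}\Big[\langle g,\xi\rangle-\frac\lambda2\|g\|^2\Big]=\frac{\mathbb E\|\xi\|^2}\lambda=\frac\tau{\lambda N}.$$

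The clipped loss lies in $[0,2]$, so changing one observation changes $Z_v$ by at most $2/N$. By the bounded differences inequality, $Z_v-\mathbb EZ_v$ is sub-Gaussian with variance proxy $1/N$. Therefore
$$\mathbb E\max_{v\in\Gamma}Z_v\le\frac\tau{\lambda N}+\sqrt{\frac{2\ln|\Gamma|}N}.$$
Inserting this into (5) proves the theorem. ∎

## C Proof of Theorem 9 (Smooth Embeddings)

Let $N$ be large, and put
$$\varepsilon=2\varepsilon_N,\qquad r=\varepsilon^{1/\beta},\qquad\gamma=r^{1-u/2},\qquad\lambda=\frac1{N\varepsilon},\qquad q=\lceil\beta/u\rceil .$$
Then $\mathcal N(r)\le N\varepsilon^2$ and $1/N\le\lambda\le\varepsilon<1$.

**The subspace.** Let $L$ be a subspace within distance $\gamma\sqrt\varepsilon$ of every point of $X$. By Assumption 7, we can take $m=\dim L\le\varepsilon^{-o(1)}$. Let $e_1,\dots,e_m$ be an orthonormal basis of $L$.

Project the centers of a minimal $r$-cover of $X$ onto $L$. Let $V$ be the real span of the functions
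$$\Psi(c)\prod_{l=1}^m(\mathrm iW_{e_l})^{j_l},\qquad j_1+\dots+j_m<q,$$
where $c$ ranges over the projected centers. Then $\dim V\le N\varepsilon^2(m+1)^q$.

For $x\in X$, write $P_Lx=c+h$ with $c$ a projected center, $h\in L$ and $\|h\|\le r$. We have
$$\|\Psi(x)-\Psi(P_Lx)\|\le\sqrt\varepsilon,\qquad\Psi(P_Lx)=\Psi(c)\,e^{\mathrm iW_h/\gamma}.$$
Replacing the last exponential by its Taylor polynomial of degree $q-1$ gives an element of $V$. The squared error is at most
$$\frac{\mathbb E|W_h/\gamma|^{2q}}{q!^2}\le\frac{(2q-1)!!}{q!^2}\Big(\frac r\gamma\Big)^{2q}\le\varepsilon^{qu/\beta}\le\varepsilon .$$
Hence $\operatorname{dist}(\Psi(x),V)^2\le4\varepsilon$ on $X$.

**The logarithmic factor.** Points of $X$ that are more than $s$ apart remain more than $s/2$ apart after projection onto a subspace within distance $s/4$ of $X$. A volume bound therefore gives
$$\ln\mathcal N(s)\le w(s/4)\ln(1+C/s)\le s^{-o(1)}.$$
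The definition of $\varepsilon_N$ gives $N\varepsilon^2/16<\mathcal N((\varepsilon/4)^{1/\beta})$. Together, these bounds imply $\ln N\le\varepsilon^{-o(1)}$.

**Conclusion.** Theorem 4 with $t=\gamma\sqrt{2\ln(1/\lambda)}$ yields
$$A_\gamma(\lambda)\le2C_\Delta\varepsilon^{1-u/2}(2\ln N)^{\beta/2}+2\varepsilon(m+1)^q+5\varepsilon\le\varepsilon^{1-u/2-o(1)}.$$
Apply Theorem 6 with $U=\{0\}$ and $\tau=1$. We have $1/(\lambda N)=\varepsilon$. The last term is $O(\varepsilon)$ if $M\ge N/(\varepsilon\gamma^2)$. This holds because $\varepsilon\ge N^{-1/2}$ and $\gamma^2\ge N^{-1/\beta}$. The total is at most $\varepsilon_N^{1-u}$ for large $N$. ∎

## D Proof of Theorem 10 (The Exact Exponent)

Both parts use the scales
$$\varepsilon=N^{-\alpha},\qquad\gamma_0=\varepsilon^{1/\beta},\qquad\lambda_0=\varepsilon(\gamma_0\sqrt\varepsilon)^d,\qquad s=\gamma_0\,\varepsilon^{d/(2d+4)} .$$
Note that $s\le\gamma_0$. The definition of $\alpha$ gives
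$$s^{-d}=N\varepsilon^2,\qquad\frac{\lambda_0\gamma_0^2}{s^2}=\frac1{N\varepsilon}.\tag{6}$$

### D.1 Upper Bound

Take $\gamma_N=\gamma_0$ and $\lambda_N=\lambda_0$. Corollary 5 with $r=\gamma_0\sqrt\varepsilon$ gives
$$A_{\gamma_0}(\lambda_0)\le C\varepsilon(\ln N)^{\beta/2}.$$

In Theorem 6, let $U$ be spanned by the functions $k_{\gamma_0}(\cdot,c)$ for the centers $c$ of a minimal $s$-cover of $X$. Then $\dim U\le C_XN\varepsilon^2$ and $\tau\le2s^2/\gamma_0^2$. By (6), $\tau/(\lambda_0N)\le2\varepsilon$. The term containing $\dim U$ is at most $C\varepsilon\sqrt{\ln N}$.

Again by (6), the last term is $O(\varepsilon)$ if $M\ge N/(\varepsilon s^2)$. This holds because
$$N/(\varepsilon s^2)\le N\varepsilon^{-2-2/\beta}\le N^{2+1/\beta}.$$
This proves (i). ∎

### D.2 Lower Bound

Fix $u>0$. We prove a lower bound of order
$$\min\{\varepsilon^{1+u\beta},\ \varepsilon^{1+u}/\ln N\}.$$
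Since $u$ is arbitrary, this implies (ii). Throughout, $N$ is large, and all asymptotic statements are uniform in $(\gamma,\lambda)$.

**Construction.** Put
$$\theta=\varepsilon^{1+u},\qquad\delta=\gamma_0\varepsilon^u,\qquad D=\lceil N\varepsilon^2\rceil .$$
Fix an integer $q$, independent of $N$, such that $(N/s)\varepsilon^{u(q-1)}\to0$. Let $J$ be the least integer with $2^{-(J-1)d}\le\theta$, so that $J\asymp\ln N$. For $1\le j\le J$, put
$$\rho_j=2^{1-j}\gamma_0\sqrt\theta,\qquad n_j=\lceil\rho_j^{-d}\rceil .$$
Choose an orthonormal family of vectors $e$, $e_j$, $e_{j,i}$. Put $\omega=J^{-1/d}$ and $z_j=\omega e_j$ for $0\le j\le J$. The distribution $P_N$ consists of the following blocks.

- **The segment** has the points $p_i=(1+i\delta)e$ for $0\le i\le q$. The point $p_i$ has mass $\delta^\beta/(q+1)$ and label $(-1)^i$.
- **The simplex** has the vertices $v_i=z_0+se_{0,i}$ for $1\le i\le D$. Each has mass $1/(3D)$ and $2\eta-1=\varepsilon$.
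- **The $j$th cross**, for $1\le j\le J$, has center $z_j$ and leaves $z_j\pm\rho_je_{j,i}$ for $i\le n_j$. Its total mass is $m=(2/3-\delta^\beta)/J$. The leaves have label $1$ and share mass $0.01m$ equally. The center carries mass $0.74m$ with label $1$ and mass $0.25m$ with label $-1$.

Set $\eta=1/2$ elsewhere. Different blocks are at distance at least $\omega$ from each other.

**Membership in the class.** We have $\Delta=\delta$ on the segment, which has mass $\delta^\beta$, and $\Delta\ge1$ on the other blocks. Thus Assumption 1 holds with $C_\Delta=1$.

Let $X$ consist of the blocks and $z_0$, and let $r\le1$. The segment needs one ball if $r\ge q\delta$, and at most $q+1\le r^{-d}$ balls otherwise. The rest of $X$ needs one ball if $r\ge2\omega$. For smaller $r$ it needs at most
$$J+1+D\,\mathbf 1\{r<s\}+\sum_{j:\rho_j>r}2n_j\le C_dr^{-d}$$
balls. Hence $P_N\in\mathcal P_{d,\beta}$.

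**A likely event.** Let $Y_i$ be the sum of the labels observed at $v_i$. Call $v_i$ *misleading* if $Y_i\le-\sqrt{N/D}$.

Both $D$ and $N/D$ tend to infinity. By the Lindeberg central limit theorem, $(Y_1,Y_2)/\sqrt{N/D}$ converges to a pair of independent normal variables with mean $1/3$ and variance $1/3$. By exchangeability and Chebyshev's inequality, the fraction of misleading vertices converges in probability to a constant $2c_0>0$. Together with Hoeffding's inequality, this shows that the following two statements hold with probability tending to one.

- At least $c_0D$ vertices are misleading.
- In every cross, the empirical masses $\hat m_\ell$ of the leaves and $\hat m_\pm$ of the center with label $\pm1$ are within ten percent of their expectations.

Fix such a sample, and let $\gamma,\lambda>0$ be arbitrary.

**Optimality conditions.** Write $f=f_{\gamma,\lambda}=\sum_xc_xk_\gamma(\cdot,x)$, where the sum runs over the support of $P_N$. From (3) we obtain
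$$\sum_x|c_x|\le\frac1{2\lambda},\qquad\text{and}\qquad f(x)>1\ \Rightarrow\ c_x\le0.\tag{7}$$
If $f(v_i)>-1$, then every negative observation at $v_i$ has $a_n=1$, so $c_{v_i}\le Y_i/(2\lambda N)$. Thus
$$v_i\text{ misleading and }f(v_i)>-1\ \Longrightarrow\ c_{v_i}\le-\frac1{2\lambda\sqrt{ND}}.\tag{8}$$
If instead $f\le-1$ at all misleading vertices, then (1) gives
$$\mathcal E_h(\bar f)\ge2c_0\varepsilon/3.\tag{9}$$
Put $\Lambda=\lambda(1+\gamma^2/s^2)$. We distinguish four cases, and we use the inequality $1/(1-e^{-t})\le1+1/t$ for $t>0$.

**Case 1: $\Lambda<1/(8ND)$.** The function
$$h_i=\frac{k_\gamma(\cdot,z_0+se_{0,i})-k_\gamma(\cdot,z_0-se_{0,i})}{1-e^{-4s^2/\gamma^2}}$$
equals one at $v_i$ and vanishes at all other support points. Moreover,
$$\|h_i\|^2=\frac2{1-e^{-4s^2/\gamma^2}}\le\frac{2\Lambda}\lambda .$$
Hence
$$|c_{v_i}|=|\langle f,h_i\rangle|\le\frac{\sqrt{2\Lambda}}\lambda<\frac1{2\lambda\sqrt{ND}} .$$
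By (8), $f\le-1$ at every misleading vertex, so (9) holds.

In the remaining cases $\Lambda\ge1/(8ND)$. Since $D\le N$ and $s\le\gamma_0$, this implies
$$\|f\|^2\le\frac1\lambda\le\frac{16N^2\max\{\gamma,\gamma_0\}^2}{s^2}.\tag{10}$$

**Case 2: $\gamma\ge\gamma_0$.** The feature map (2) gives
$$\Big\|\sum_{i=0}^q(-1)^i\binom qik_\gamma(\cdot,p_i)\Big\|^2=\mathbb E\big|1-e^{\mathrm i\sqrt2\,\delta W_e/\gamma}\big|^{2q}\le C_q^2\Big(\frac\delta\gamma\Big)^{2q}.$$
Since $\delta\le1$ and $\delta/\gamma\le\varepsilon^u$, (10) yields
$$\sum_{i=0}^q\binom qi(-1)^if(p_i)\le4C_q\frac Ns\,\varepsilon^{u(q-1)}\longrightarrow0 .$$
Thus $(-1)^if(p_i)\le1/2$ for some $i$, and $\mathcal E_h(\bar f)\ge\varepsilon^{1+u\beta}/(2q+2)$.

In the last two cases, $\gamma<\gamma_0$ and the blocks barely interact. Put
$$\zeta=\big(1+16N^2\gamma_0^2/s^2\big)\,e^{-\omega^2/\gamma_0^2}.$$
This tends to zero faster than any power of $N$. By (10), points $x,x'$ in different blocks satisfy
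$$(1+1/\lambda)\,k_\gamma(x,x')\le\zeta.\tag{11}$$

**Case 3: $\gamma<\gamma_0$ and $\lambda\le\lambda_0/32$.** By (6), $\Lambda\le1/(16N\varepsilon)$. Let $\chi=e^{-2s^2/\gamma^2}$ be the kernel value between two distinct vertices, so that $1-\chi\ge\lambda/\Lambda$.

Each support point outside the simplex is equidistant from all vertices. Hence
$$f(v_i)=(1-\chi)c_{v_i}+h,$$
where $h$ does not depend on $i$. By (7) and (11), $h\le\chi\sum_lc_{v_l}+\zeta$.

Suppose that some misleading vertex has $f(v_i)>-1$. Since $\sqrt{ND}\le2N\varepsilon$, (8) gives
$$(1-\chi)c_{v_i}\le-\frac1{2\Lambda\sqrt{ND}}\le-4,$$
and therefore $h>3$. Then $c_{v_l}\le0$ for every $l$. Indeed, if $f(v_l)>1$ this follows from (7), and otherwise it follows from $(1-\chi)c_{v_l}=f(v_l)-h$. Consequently $h\le\zeta$, a contradiction. So (9) holds.

**Case 4: $\gamma<\gamma_0$ and $\lambda>\lambda_0/32$.** Let $j\le J$ be the largest index with $\rho_j\ge\gamma\sqrt\theta$, and put
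$$b=1-e^{-\rho_j^2/\gamma^2}\ \ge\ \theta/2 .$$
If $j<J$, then $b\le4\theta$ and $1/n_j\le\rho_1^d$. If $j=J$, then $b\le1$ and $1/n_j\le\theta\rho_1^d$. In both situations,
$$\frac b{\lambda n_j}\le\frac{128\,\theta\rho_1^d}{\lambda_0}=128\Big(\frac\theta\varepsilon\Big)^{1+d/2}\longrightarrow0.\tag{12}$$

Write $f=f_j+f'$, where $f_j$ contains the terms of the expansion that belong to the $j$th cross. Let $g=k_\gamma(\cdot,z_j)$. By (7) and (11), we have $|f'|\le\zeta$ on this cross and $|g-f_j|\le\zeta$ on the other blocks. The second bound and (7) also give $2\lambda|\langle g-f_j,f'\rangle|\le\zeta$.

Let $R_j$ be the contribution of the $j$th cross to the empirical risk. Comparing the SVM objective at $f$ and at $g+f'$ yields
$$R_j(f_j)+\lambda\|f_j\|^2\le R_j(g)+\lambda+4\zeta .$$
Here $R_j(g)=2\hat m_-+\hat m_\ell b$. Since $\hat m_+\ge\hat m_-$, the center alone gives
$$R_j(f_j)\ge2\hat m_-+\hat m_-(f_j(z_j)-1)_+ .$$
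Using $\hat m_\ell\le\hat m_-/20$ and $\zeta=o(m\theta)$, we obtain
$$\hat m_-(f_j(z_j)-1)_++\lambda(\|f_j\|^2-1)\le\hat m_-b/10 .$$
If $f_j(z_j)>1$, then $\|f_j\|>1$, and both terms on the left are positive. Therefore, in all situations,
$$f_j(z_j)\le1+b/10,\qquad\|f_j\|^2\le1+b/\lambda=o(n_j),\tag{13}$$
where the last step uses (12) and $n_j\ge\rho_1^{-d}\to\infty$.

For $i\le n_j$, define
$$\psi_i=\tfrac12k_\gamma(\cdot,z_j+\rho_je_{j,i})+\tfrac12k_\gamma(\cdot,z_j-\rho_je_{j,i})-(1-b)g .$$
The kernel equals $1-b$ between the center and a leaf, $(1-b)^4$ between opposite leaves, and $(1-b)^2$ between any other two distinct leaves. Hence the $\psi_i$ are orthogonal, and
$$\|\psi_i\|^2=\tfrac12\big(1-(1-b)^2\big)^2\le2b^2 .$$
Bessel's inequality and (13) give $\sum_i\langle f_j,\psi_i\rangle^2=o(b^2n_j)$. So at least half of the indices satisfy $\langle f_j,\psi_i\rangle\le b/10$. For each such index, the average of $f$ over the two corresponding leaves is at most
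$$(1-b)(1+b/10)+b/10+\zeta\le1-b/2 .$$
Thus $\bar f\le1-b/2$ on at least a quarter of the leaves. By (1),
$$\mathcal E_h(\bar f)\ge\frac m{100}\cdot\frac14\cdot\frac b2\ge\frac{c\,\varepsilon^{1+u}}{\ln N}$$
with $c>0$ independent of $N$.

The four cases cover all $(\gamma,\lambda)$, which proves (ii). ∎

## E Proofs for the Classification Loss

### E.1 Proof of Lemma 11

Put $p(x)=\int k_\gamma(x,z)^2\,d\pi(z)$. Let $G$ be the set in the statement, and assume $\nu(G)>0$. Let $\sigma$ be $\nu$ conditioned on $G$, and define
$$h(x,z)=\frac{k_\gamma(x,z)^2}{p(x)},\qquad g(z)=\int h(x,z)\,d\sigma(x).$$
Draw $(x,z)$ from the probability measure $h\,d(\sigma\otimes\pi)$. Then $x$ has law $\sigma$ and $z$ has law $g\,d\pi$. Given $z$, let $x'$ be an independent copy of $x$. Its conditional density with respect to $\sigma$ is $h(x',z)/g(z)$. Hence
$$K\sigma(x):=\int k_\gamma(x,\cdot)\,d\sigma=\mathbb E\Big[\frac{k_\gamma(x,x')\,g(z)}{h(x',z)}\ \Big|\ x,z\Big].$$

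All logarithms below are bounded because the supports are bounded. Jensen's inequality gives
$$\mathbb E\ln K\sigma(x)\ge\frac{2\,\mathbb E\|x'-z\|^2-\mathbb E\|x-x'\|^2}{\gamma^2}+\int g\ln g\,d\pi+\mathbb E\ln p(x').$$
The first term is nonnegative, since
$$\mathbb E\|x-x'\|^2=2\,\mathbb E\|x'-\mathbb E[x'\mid z]\|^2\le2\,\mathbb E\|x'-z\|^2 .$$
The second term is a relative entropy, so it is also nonnegative. Thus $\int\ln(K\sigma/p)\,d\sigma\ge0$. On $G$ we have $K\sigma/p\le b/\nu(G)$, and therefore $\nu(G)\le b$. ∎

### E.2 Proof of Theorem 12

Put $\varepsilon=2\varepsilon_{N^{1-u}}$. We may assume $\varepsilon\le1$, since $\mathcal E_c\le1$. Define
$$r=\varepsilon^{1/\beta},\qquad\gamma=\frac{2r}{\sqrt{u\ln N}},\qquad t=\frac{2r}{\sqrt u},\qquad L=\mathcal N(r)\,e^{2r^2/\gamma^2}.$$
Then $e^{-t^2/\gamma^2}=1/N$ and $1\le L\le N^{1-u/2}\varepsilon^2$.

For $\lambda=1$, (3) gives $\|f_{\gamma,1}\|_\infty\le1/2$, so all $a_n$ equal one. Hence $f_{\gamma,1}$ has the sign of
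$$\hat F(x)=\frac1N\sum_ny_nk_\gamma(x,\hat x_n).$$
Define
$$F(x)=\int k_\gamma(x,\cdot)f^*\,d\nu,\qquad K\nu(x)=\int k_\gamma(x,\cdot)\,d\nu,\qquad p(x)=\int k_\gamma(x,\cdot)^2\,dP_X .$$

**The error at one point.** Let $x\in X_1\cup X_{-1}$ satisfy $\Delta(x)\ge t$. Then
$$f^*(x)F(x)\ge K\nu(x)-\frac2N,\qquad\mathbb E|\hat F(x)-F(x)|\le\sqrt{\frac{p(x)}N}+\frac{\sqrt2}{\gamma\sqrt M}.$$
A wrong sign at $x$ requires $K\nu(x)\le|\hat F(x)-F(x)|+2/N$. By Markov's inequality, it has probability at most $\min\{1,aZ(x)\}$, where
$$Z(x)=\frac{\max\{p(x),1/L\}}{K\nu(x)},\qquad a=\sqrt{\frac LN}+L\Big(\frac2N+\frac{\sqrt2}{\gamma\sqrt M}\Big).$$

**Integration.** Apply Lemma 11 first with $\pi=P_X$, and then with $\pi$ uniform on the centers of a minimal $r$-cover. In the second case, $\int k_\gamma(x,z)^2\,d\pi(z)\ge1/L$ on $X$. The two applications give $\nu(Z\ge v)\le2/v$ for all $v>0$. Since $a\ge N^{-1/2}$, it follows that
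$$\mathbb E\,\mathcal E_c(f_{\gamma,1})\le\nu(\Delta<t)+\int_0^1\min\{1,2a/v\}\,dv\le C_\Delta\Big(\frac2{\sqrt u}\Big)^\beta\varepsilon+2a(1+\ln N).$$

Finally, $r\ge N^{-1/(2\beta)}$ and $M\ge N^{2+1/\beta}$ imply $\sqrt2/(\gamma\sqrt M)\le\sqrt{\ln N}/N$. Therefore
$$a\le N^{-u/4}\varepsilon\,(3+\sqrt{\ln N}).$$
The factor $N^{-u/4}$ absorbs the logarithms, and we obtain $\mathbb E\,\mathcal E_c(f_{\gamma,1})\le C\varepsilon$ with $C$ depending only on $u$, $\beta$ and $C_\Delta$. ∎
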